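# Four ancilla spins remove the 1/f charge-noise floor of exchange gates with ideal single-spin control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charge noise multiplies the exchange coupling between spin qubits by a random, time-dependent factor. We ask whether predetermined pulses can eliminate the resulting gate error when single-spin rotations are ideal, and answer without expanding in the noise strength. With four ancilla spins, every two-qubit gate can be made arbitrarily accurate without measurement or feedback, provided that the time integral of each noise factor is continuous and strictly increasing. The noise may be strong, non-Gaussian, nonstationary and different on every link. For Gaussian $1/f$ noise of dimensionless strength $\gamma^2<2$, the cost is polynomial in the inverse error and independent of the high-frequency cutoff. Without ancillas, the same noise sets an error floor once that cutoff is removed. Every two-spin protocol of duration $T$ for $\mathrm{SWAP}^k$, $0<k\le1$, has average infidelity at least $c\gamma^2k^2/(1+f_{\min}T)$, where $f_{\min}$ is the low-frequency cutoff and $c>0$ is absolute. A square pulse attains this order when $f_{\min}T\ge1$ and $\gamma^2\le1/2$.

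---

*Introduction.*—Spins in neighboring quantum dots are entangled by pulsing their exchange coupling $J$ [1,2]. Because $J$ depends exponentially on voltage, charge noise acts on it multiplicatively, so the error appears whenever the interaction is used. The noise spectrum is often close to $1/f$, which places equal power in every octave. Khromets and Baugh [3] found the shape of a single exchange pulse that minimizes the leading-order infidelity in stationary $1/f^\alpha$ noise, and concluded that long, weak pulses are preferable. The remaining error is proportional to the noise power. This raises the question of whether some better form of control can remove it.

Several related problems are understood. Trout *et al.* [4] optimized pulses for multiplicative noise at leading order. An unknown but constant coupling can be compensated by composite pulses [5], in principle to any accuracy [6], and this approach continues to be developed for exchange gates [7]. Hao and Bukov [8] gave criteria for cancelling finitely many error frequencies or waveforms at leading order. Broadband noise is harder [9], and simulations show the benefit of composite pulses fading near $\alpha=1$ [10]. In adiabatic exchange gates, $1/f$ noise causes errors that grow with the gate time [11]. A noise-insensitive gate has also been proposed using a different resource, spin-dependent tunneling through an auxiliary dot [12]. Among rigorous bounds, Ref. [13] limits dynamical decoupling when pulses have a minimum spacing, and Ref. [14] guarantees a fidelity for bounded errors. These results do not decide whether $1/f$ exchange noise can be eliminated without operating faster than its high-frequency cutoff.

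Here we show that the answer depends on the availability of initialized ancillas. We assume throughout that single-spin rotations are ideal and that multiplicative exchange noise is the only error. Theorem 1 constructs arbitrarily accurate two-qubit gates on six spins, with no threshold on the noise strength. Theorem 2 shows that, without ancillas, no predetermined protocol of bounded duration does this in Gaussian $1/f$ noise with no high-frequency cutoff. The second statement must be proved nonperturbatively, because an expansion in the noise strength is not uniform over sequences of unlimited length and amplitude.

*Noise model.*—Set $\hbar=1$. Spins interact along links $e=(ij)$ and evolve according to

$$dU=-i\Big[H_0(t)\,dt+\sum_e\frac{J_e(t)}4\,\vec\sigma_i\cdot\vec\sigma_j\,dM_e(t)\Big]U .\tag{1}$$

A *protocol* on $[0,T]$ consists of bounded, piecewise continuous amplitudes $J_e\ge0$ and single-spin fields $H_0$, together with finitely many instantaneous single-spin rotations. It is chosen independently of the noise realization. The noise enters through continuous, strictly increasing functions $M_e$, which we call *clocks*. We write $M(I)$ for the increment over an interval $I$. A noiseless link has $dM=dt$.

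For $J\propto e^{\varkappa V}$ and Gaussian voltage noise $\tilde v$ with auto-correlation $R$, calibrating the mean exchange gives

$$dM=\exp\big[\varkappa\tilde v(t)-\tfrac12\varkappa^2R(0)\big]dt .$$

We call this a *Gaussian $1/f$ clock* if

$$\varkappa^2R(t)=\gamma^2\int_{f_{\min}}^{f_{\max}}e^{-2\pi f|t|}\,\frac{df}{f}.\tag{2}$$

This is the auto-correlation of Ref. [3] at $\alpha=1$, with $\gamma^2=4\varkappa^2P_0$.

We use the following standard facts about Gaussian multiplicative chaos [15,16]. As $f_{\max}$ increases, $M(I)$ is a martingale. For $\gamma^2<2$ it converges almost surely and in $L^1$, and the limit is a clock. For $I\subset[0,T]$ and real $r<2/\gamma^2$, the limit satisfies

$$\langle M(I)^r\rangle\le C|I|^{\,r-\gamma^2r(r-1)/2},\tag{3}$$

with $C$ independent of $I$. For $\gamma^2\ge2$ the limit vanishes, so $\gamma^2<2$ is the whole range in which this model exists at $f_{\max}=\infty$. For a fixed protocol, the gate at finite $f_{\max}$ converges to the gate at $f_{\max}=\infty$, by Eq. (A1) below.

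We write $\|\cdot\|$ for the vector or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. From now on, $c$ and $C$ are positive absolute constants unless stated otherwise.

*Six-spin gate.*—Spins 1 and 2 hold the data. Spins 3 and 4 form the *mediator* and start in a singlet. Spins 5 and 6 form the *bus* and start in $|{\uparrow\uparrow}\rangle$. The five links are $13,\ 34,\ 24,\ 45,\ 56$. With $\chi$ denoting this ancilla state, the error relative to a target gate $V$ is

$$\mathrm{err}=\min_\phi\max_{\|\psi\|=1}\big\|U(\psi\otimes\chi)-e^{i\phi}(V\psi)\otimes\chi\big\| .$$

A small error includes the return of the ancillas to their initial state.

In this section and the next, time is measured in units of $T$. A *modulus* is an increasing continuous function $\omega$ with $\omega(0)=0$ and $\omega(s)\ge s$ on $[0,1]$. A clock is *$\omega$-regular* if, for every interval $I\subset[0,1]$,

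$$M(I)\le\omega(|I|),\qquad |I|\le\omega(M(I)).$$

**Theorem 1.** *Consider the model (1) on these six spins. Let $V\in U(4)$ and $0<\varepsilon<1$. Define the cost of a protocol as the larger of $\max J_e$ and the number of pulses.*

*(a) For every modulus $\omega$ there is a randomly drawn protocol, with a distribution depending only on $V,\varepsilon,\omega$, whose mean error is at most $\varepsilon$ for every fixed choice of five $\omega$-regular clocks. If $\omega(s)=Qs^p$ with $Q\ge1$ and $0<p\le1$, its cost is at most $(2Q/\varepsilon)^{C(p)}$.*

*(b) For random clocks with any joint distribution, some deterministic protocol has $\langle\mathrm{err}\rangle\le\varepsilon$.*

*(c) If each clock is a Gaussian $1/f$ clock with $\gamma^2<2$, then (b) holds at cost at most $(2/\varepsilon)^{C}$. Here $C$ depends on $\gamma$ and $f_{\min}T$, but not on $f_{\max}\le\infty$.*

The construction uses exchange only to confine the state to the kernels of certain operators. Each constraint is imposed by one link, whose noise rescales the gap and leaves the kernel unchanged. The links have widely separated strengths, so the gate does not depend on their noisy ratios. The ingredients are Zeno subspaces [17], dark-state transfer within them [18], a blockade like that of Rydberg gates [19], and random decoupling [20].

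*Construction.*—We build the gate from twelve *strokes*, each of duration $1/12$. Suppose for now that anisotropic couplings are available. A stroke on the data link $(jl)=(13)$ or $(24)$ is the evolution $dU=-i\,dB\,U$ with

$$\begin{aligned}dB={}&\lambda_4(\vec\sigma_3\cdot\vec\sigma_4-1)\,dM_{34}+\lambda_3(\vec\sigma_5\cdot\vec\sigma_6-1)\,dM_{56}+\lambda_2\,\sigma_4^x\sigma_5^x\,dM_{45}\\&+\lambda_1\big(\cos\vartheta\,\sigma_j^x\sigma_l^x+\sin\vartheta\,\sigma_j^y\sigma_l^y\big)\,dM_{jl}.\end{aligned}\tag{4}$$

The angle $\vartheta$ moves linearly in time, from $0$ to $\pi/2$ in a forward stroke and from $\pi/2$ to $0$ in a backward stroke. The $\lambda_i$ are independent and uniform on $[0,\Lambda_i]$, with $1\ll\Lambda_1\ll\dots\ll\Lambda_4$.

Lemma 1 of Appendix A shows that a strong term $\lambda A\,dM$ confines the state to $\ker A$ and compresses the remaining generator to that kernel, whatever the regular clock. We apply it four times.

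The first two applications confine the mediator and the bus to their triplet spaces. There $\vec\sigma_3$ and $\vec\sigma_4$ both compress to the spin-1 operator $\vec S$, and $\vec\sigma_5$ compresses to the bus spin $\vec S'$. For either pair, let $|x\rangle,|y\rangle,|z\rangle$ be the states obtained by applying $\sigma^x,\sigma^y,\sigma^z$ to the first spin of a singlet. Then $S^a|b\rangle=i\sum_c\epsilon_{abc}|c\rangle$.

The third term has become $\lambda_2S^xS'^x\,dM_{45}$. With the mediator written first, its kernel is

$$\big(\mathbb C^3\otimes|x\rangle\big)\ \oplus\ \big(|x\rangle\otimes|x\rangle^\perp\big).\tag{5}$$

The compression of $\vec S$ to this space is $\vec S\oplus0$, since $\langle x|\vec S|x\rangle=0$. Thus nothing happens when the bus is orthogonal to $|x\rangle$. When the bus is in $|x\rangle$, the generator is $\lambda_1H(\vartheta)\,dM_{jl}$, where

$$H(\vartheta)=\cos\vartheta\,\sigma_j^xS^x+\sin\vartheta\,\sigma_j^yS^y .$$

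Let $\Gamma=\sigma_j^z\otimes(|x\rangle\langle y|+|y\rangle\langle x|)$. Direct multiplication gives

$$i[\Gamma,\sigma_j^xS^x]=\sigma_j^yS^y,\qquad i[\Gamma,\sigma_j^yS^y]=-\sigma_j^xS^x ,$$

so $H(\vartheta)=e^{i\vartheta\Gamma}\sigma_j^xS^xe^{-i\vartheta\Gamma}$. In the frame $e^{i\vartheta\Gamma}$, the generator is $\lambda_1\sigma_j^xS^x\,dM_{jl}+\Gamma\,d\vartheta$. The fourth application of Lemma 1 confines the mediator to $|x\rangle$ in this frame, and $\Gamma$ compresses to zero. For any data state $\psi$, the limiting strokes are therefore

$$\text{forward: }\ \psi|x\rangle\mapsto i\sigma_j^z\psi|y\rangle,\qquad\text{backward: }\ \psi|y\rangle\mapsto-i\sigma_j^z\psi|x\rangle .\tag{6}$$

No dynamical phase appears, because every constraint has eigenvalue zero.

A forward stroke on spin 1 followed by a backward stroke on spin 2 returns the mediator to $|x\rangle$. On the data and the bus it applies

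$$\Pi=\sigma_1^z\sigma_2^z\otimes|x\rangle\langle x|+1\otimes(1-|x\rangle\langle x|).$$

Since $\Pi^2=1$ and $S'^z=i(|y\rangle\langle x|-|x\rangle\langle y|)$,

$$\Pi\,e^{-i\varphi S'^z}\,\Pi=\exp(-i\varphi\,\sigma_1^z\sigma_2^zS'^z).\tag{7}$$

The middle factor consists of single-spin rotations, and the bus starts with $S'^z=1$. Four strokes thus give $e^{-i\varphi\sigma_1^z\sigma_2^z}$ for any $\varphi$. Up to a phase, every two-qubit gate is a product of three such gates and single-spin rotations [21]. A pulse $\sigma_3^x$ at each end converts between the singlet and $|x\rangle$.

It remains to produce Eq. (4) from isotropic, nonnegative exchange. Apart from a multiple of the identity, it has the form $\sum_{e,a}c_e^a(t)\sigma_i^a\sigma_j^a\,dM_e$. Divide the stroke into $N$ equal slots. For each slot draw an independent, uniformly random six-spin Pauli operator, and apply it at both ends of the slot. This multiplies $\sigma_i^a\sigma_j^a$ by a sign $s_e^a$, with $\mathbb E s_e^a=0$ and $\mathbb E s_e^as_e^b=\delta_{ab}$. During the slot, set

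$$J_e(t)=4\sum_b\big(|c_e^b(t)|+s_e^bc_e^b(t)\big)\ge0 .\tag{8}$$

Then $\mathbb E[J_es_e^a/4]=c_e^a$, so the mean generator is the desired one. Lemma 2 of Appendix A bounds the effect of the fluctuations.

*Proof of Theorem 1.* Choose $\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4,N$, in this order, so that each of the five approximations in a stroke has mean error at most $\varepsilon/60$. Lemmas 1 and 2 allow this uniformly over $\omega$-regular clocks. The ideal state lies in the space (5) at the start of each stroke, and errors add under unitary evolution. For $\omega(s)=Qs^p$, each parameter can be taken polynomial in the preceding one and in $Q/\varepsilon$. This proves (a).

For (b), the moduli of continuity of the clocks and their inverses are almost surely bounded and tend to zero at zero. By Egorov's theorem, one deterministic modulus dominates them with probability at least $1-\varepsilon/3$. Apply (a) with accuracy $\varepsilon/3$, and use $\mathrm{err}\le2$ on the exceptional event. The error averaged over both noise and protocol is at most $\varepsilon$, so some particular protocol achieves this value.

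For (c), use Eq. (3) with $r=-1$ and with one $r\in(1,2/\gamma^2)$. For the latter, the exponent of $|I|$ exceeds one. By Jensen's inequality, both bounds also hold at every finite $f_{\max}$. Markov's inequality, summed over dyadic intervals, shows that for small enough $p=p(\gamma)$ all five clocks are $Qs^p$-regular except with probability $O(1/Q)$. Take $Q$ proportional to $1/\varepsilon$ and argue as in (b). ∎

*Comparison with ancilla-free control.*—Now require the gate to be correct on an entire $d$-dimensional space that is invariant under all the controls used. As in Ref. [3], the infidelity is $\mathscr F=1-|\mathrm{tr}\,V^\dagger U|/d$. Let $\delta(V)$ be the infimum of the infidelities attainable with all exchange turned off.

**Theorem 2.** *Suppose that the $n$ links in Eq. (1) carry independent Gaussian $1/f$ clocks with $0<\gamma^2<2$ and $f_{\max}=\infty$. On any such invariant space, every protocol of duration $T$ satisfies*

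$$\langle\mathscr F\rangle\ \ge\ \frac{c\,\gamma^2}{n(1+f_{\min}T)}\,\min\{\delta(V),d^{-2}\}.\tag{9}$$

The constant does not depend on the amplitudes or on the number of pulses. The theorem covers two spins ($d=4$, $n=1$), a singlet–triplet qubit with a noiseless field gradient ($d=2$, $n=1$), and a linear three-spin exchange-only qubit ($d=2$, $n=2$).

For $V=\mathrm{SWAP}^k$ with $0<k\le1$, put $\beta=\pi k/2$. For $u,u'\in SU(2)$,

$$|\mathrm{tr}\,V^\dagger(u\otimes u')|^2=\cos^2\!\beta\,(\mathrm{tr}\,u\ \mathrm{tr}\,u')^2+\sin^2\!\beta\,(\mathrm{tr}\,uu')^2\le16-12\sin^2\!\beta .$$

Hence $\delta(V)\ge3k^2/8$, which gives the bound quoted in the abstract. A square pulse has $\mathscr F\le\frac34\beta^2(M([0,T])/T-1)^2$. For $\gamma^2\le1/2$,

$$\big\langle(M([0,T])/T-1)^2\big\rangle\le\frac2T\int_0^\infty\big(e^{\varkappa^2R(t)}-1\big)dt\le\frac{C\gamma^2}{f_{\min}T}.$$

Thus, for $\gamma^2\le1/2$ and $f_{\min}T\ge1$, the square pulse is optimal among all two-spin protocols up to an absolute factor. For much shorter gates, the leading-order infidelity found in Ref. [3] exceeds the floor only by a factor of order $\ln(1/f_{\min}T)$.

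The idea behind Theorem 2 is as follows. Run the protocol at exchange strengths $J$ and $qJ$, with $q$ slightly above one, and extrapolate the two gates linearly to $J=0$. An accurate protocol is insensitive to this rescaling, so the extrapolation is close to $V$. On a very short interval the gate is linear in $J$, so the extrapolation returns the evolution without exchange. Repeated bisection connects these two statements. Each bisection contributes a defect equal to the product of the sensitivities of the two halves. Because $1/f$ noise probes all scales equally, the infidelity bounds the sum of the squared sensitivities. Appendix B proves this bound, and Appendix C sums the defects.

*Conclusions.*—With ideal single-spin control and bounded gate time, scale-free Gaussian $1/f$ noise limits every predetermined two-spin entangling gate. Four reusable ancillas remove the limit, and do so for arbitrary random clocks. These are statements of principle: the constant in Eq. (9) is small, and the polynomial in Theorem 1 has high degree, so the construction is not a practical pulse sequence. We have not determined the optimal cost or whether fewer than four ancillas suffice. The floor is proved only for Gaussian noise.

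## Appendix A. Averaging with irregular clocks

Let $U_B$ solve $dU=-i\,dB\,U$ on $[t_0,t_1]$, where $B$ is continuous, Hermitian and of bounded variation. Suppose that $\|dB\|,\|d\bar B\|\le d\nu$, and put $D(t)=\int_{t_0}^t(dB-d\bar B)$. Integrating $U_{\bar B}^\dagger U_B-1=-i\int U_{\bar B}^\dagger\,dD\,U_B$ by parts gives

$$\|U_B-U_{\bar B}\|\le\|D(t_1)\|+2\int\|D(t)\|\,d\nu(t).\tag{A1}$$

This is the bound of Burgarth *et al.* [22], written for Stieltjes integrals.

Fix five $\omega$-regular clocks. All matrices in this appendix have dimension at most 64. We say that $B$ has *size* $\Theta\ge1$ if $\|dB\|\le d\nu=\Theta(dt+\sum_edM_e)$. Then $\nu(I)\le6\Theta\,\omega(|I|)$. For random $B$ and fixed $\bar B$, both of size $\Theta$, Eq. (A1) implies

$$\mathbb E\|U_B-U_{\bar B}\|\le13\,\Theta\,\omega(1)\sup_t\mathbb E\|D(t)\|.\tag{A2}$$

**Lemma 1.** *Let $A$ be Hermitian with integer eigenvalues, and let $P$ project onto its kernel. Let $M$ be one of the clocks, let $B$ be fixed and of size $\Theta$, and let $\lambda$ be uniform on $[0,\Lambda]$, $\Lambda\ge1$. Then*

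$$\mathbb E\big\|(U_{\lambda AM+B}-U_{PBP})P\big\|\le C\Theta^2\omega(1)^2\sqrt{\omega(\omega(\Lambda^{-1/2}))}.$$

*Proof.* Take $M(t_0)=0$, and let $P_j$ be the spectral projector of $A$ for the eigenvalue $j$. In the interaction picture the generator is $\sum_{j,l}e^{i\lambda(j-l)M}P_j\,dB\,P_l$. Compare it with $d\bar B=\sum_jP_j\,dB\,P_j$. Both have size $\Theta$. As in Wiener's lemma for continuous measures, averaging over $\lambda$ gives, for $j\ne l$,

$$\mathbb E\Big\|\int_{t_0}^te^{i\lambda(j-l)M}P_j\,dB\,P_l\Big\|_2^2\le C\iint\min\Big\{1,\frac{2}{\Lambda|M(s)-M(s')|}\Big\}d\nu(s)\,d\nu(s').$$

Put $u=\Lambda^{-1/2}$. Where $|M(s)-M(s')|>u$, the integrand is at most $2u$. Elsewhere $|s-s'|\le\omega(u)$, and for fixed $s$ these points have $\nu$-measure at most $12\Theta\,\omega(\omega(u))$. The right side is therefore at most $C\Theta^2\omega(1)^2\omega(\omega(u))$. Now apply Eq. (A2). Finally, $U_{\bar B}P=U_{PBP}P$ has range in $\ker A$, where the change of picture acts trivially. ∎

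**Lemma 2.** *The random-slot evolution defined by Eq. (8) reproduces the evolution (4), up to a global phase, with mean operator-norm error at most $C\Lambda_4^2\,\omega(1)^2\sqrt{\omega(1/N)}$.*

*Proof.* Condition on the $\lambda_i$ and drop the identity terms. Both generators have size $C\Lambda_4$. The contributions of different slots to $D(t)$ are independent and centered, so

$$\mathbb E\|D(t)\|_2^2\le C\sum_{\rm slots}\nu({\rm slot})^2\le C\Lambda_4^2\,\omega(1)\,\omega(1/N).$$

Apply Eq. (A2). ∎

## Appendix B. Sensitivity of a gate to 1/f noise at all scales

*Reduction.*—Choose time units with $f_{\min}=1$. Theorem 2 follows from the next statement, which holds in any finite dimension.

**Proposition.** *Let $A_e(t)$ be bounded, piecewise continuous, anti-Hermitian and zero outside $[0,T]$. Let $U$ be the propagator of $dU=\sum_eA_e\,dM_e\,U$, with clocks as in Theorem 2. For every unitary $V$,*

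$$\epsilon:=\langle\|U-V\|_2^2\rangle\ge\frac{c\gamma^2}{n(1+T)}\min\{1,\|V-1\|_2^2\}.$$

To deduce Theorem 2, pass to the interaction picture of the ideal controls. Call the resulting propagator and target $U'$ and $V'$. Apply the Proposition to $U'\otimes\overline{U'}$ and $V'\otimes\overline{V'}$. Their squared distance is $2d^2[1-(1-\mathscr F)^2]\le4d^2\mathscr F$. The same formula gives $\|V'\otimes\overline{V'}-1\|_2^2\ge2d^2\delta(V)$, and Eq. (9) follows.

To prove the Proposition, set

$$h^2=\frac{c_0\gamma^2}{n(1+T)},\qquad q=e^h,\qquad\eta=\epsilon/h^2 .$$

The absolute constant $c_0$ is taken small enough that $h\le1/2$ and that two further conditions below hold. Let $\tilde U$ be the propagator with every $A_e$ multiplied by $q$. Let $U^I$ be the full propagator with this multiplication performed only on the interval $I$.

*Interval representation.*—We use a version of the construction of Bacry and Muzy [23]. A *mark* is an interval $(a,b)$ together with a frequency $f>1$ and a link $e$. Let $W$ be Gaussian white noise on marks, with intensity

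$$d\mu=4\pi^2\gamma^2f\,e^{-2\pi f(b-a)}\,da\,db\,df$$

on each link. Define $\varkappa\tilde v_e(t)$ as the integral of $W$ over the marks of link $e$ with $a<t<b$ and $f<f_{\max}$. Its covariance is Eq. (2). After integration over $f$, the density of intervals of length $y\le2$ is

$$\bar\mu(y)=\gamma^2(1+2\pi y)e^{-2\pi y}/y^2\ge c\gamma^2/y^2 .$$

Let $\rho(a,b)\ge0$ be bounded, with compact support in $\{0<b-a\le2\}$. Shift $W$ by $(h\rho/\bar\mu)\,d\mu$. As $f_{\max}\to\infty$, the resulting change in $\varkappa\tilde v_e$ converges uniformly to $hF_\rho$, where

$$F_\rho(t)=\iint_{a<t<b}\rho\,da\,db .$$

The shift therefore replaces every $dM_e$ by $e^{hF_\rho}dM_e$. By the Cameron–Martin formula [24], averaging a shifted functional is the same as averaging the original one with weight $\zeta=e^{\xi-s^2/2}$. Here $\xi=W(h\rho/\bar\mu)$ has variance $s^2$, and

$$s^2\le\frac{Cc_0}{1+T}\iint\rho^2(b-a)^2\,da\,db,\qquad\langle\zeta^2\rangle=e^{s^2}.\tag{B1}$$

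First take $\rho=2/3$ on $\{1<b-a<2,\ -2<a<T\}$. Then $F_\rho=1$ on $[0,T]$, and $s^2\le1$ for small $c_0$. The event $\Omega_0=\{\xi\le0\}$ has probability $1/2$, and

$$\langle\|\tilde U-V\|_2^2\,\mathbf 1_{\Omega_0}\rangle=\langle\|U-V\|_2^2\,\zeta\,\mathbf 1_{\xi\le s^2}\rangle\le2\epsilon .$$

Writing $\langle\cdot\rangle_0$ for the average conditioned on $\Omega_0$, we obtain

$$\big\langle\|U-V\|_2^2+\|\tilde U-V\|_2^2\big\rangle_0\le6\epsilon .\tag{B2}$$

*Local rescalings.*—For $\theta\in[0,1]$ and $m\ge0$, the grid $\theta+2^{-m}\mathbb Z$ divides the line into *cells* of level $m$. A mark is *cut* at level $m$ if its interval contains a point of this grid. Let $\mathbb E_m$ denote expectation conditioned on the noise of the cut marks. The conditioning increases with $m$, and $\Omega_0$ is already determined at level 0.

**Lemma 3.** *For some $\theta$,*

$$\sum_{m\ge0}\ \sum_{I\text{ of level }m}\big\langle\|\mathbb E_m(U^I-U)\|_2^2\big\rangle\le\frac{22\,\epsilon}{1+T}.$$

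A sharp rescaling of one cell is not itself a Cameron–Martin shift. We build it from a sequence of shifts approaching the ends of the cell. We then count their contributions using a random grid [25] and the spectral measure familiar from noise sensitivity [26].

*Proof.* Fix a cell $I$ of level $m$ and use coordinates in which it is $[0,1]$. For $j\ge1$, put $\mathsf B_j=4^{-j}[\frac12,1]$ and $\mathsf B_j'=1-\mathsf B_j$. Define boxes of pairs $(a,b)$ as follows:

$$\text{depth }0:\ \ \mathsf B_1\times\mathsf B_1';\qquad\text{depth }j\ge1:\ \ \mathsf B_{j+1}\times\mathsf B_j\ \text{ and }\ \mathsf B_j'\times\mathsf B_{j+1}' .$$

The boxes are disjoint, and their marks are uncut. A mark of depth $j$ has length at most $4^{-j}|I|$, and its distance from the grid is at most its length.

Let $\rho_j$ be the sum of the uniform probability densities on the boxes of depth $j$. The sum $F_{\rho_0}+\dots+F_{\rho_j}$ telescopes to $\Pr(x<t<x')$, with $x$ uniform on $\mathsf B_{j+1}$ and $x'$ uniform on $\mathsf B'_{j+1}$. This increases to the indicator of the interior of $I$. The clocks have no jumps, so the correspondingly shifted propagators converge to $U^I$.

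The integral in Eq. (B1) is scale invariant and at most 64 for each $\rho_j$. For small $c_0$, the associated weights $\zeta_j$ thus obey $\langle\zeta_j^2\rangle\le1+1/[2(1+T)]$. They have mean one and are independent of each other and of the cut noise. Put $Z_j=\zeta_0\cdots\zeta_j$ and $Z_{-1}=1$. Then

$$\langle(Z_j-Z_{j-1})^2\rangle\le\frac{(3/2)^j}{2(1+T)} .$$

Let $U_j$ be the expectation of $U$ conditioned on the cut noise and on the boxes of $I$ of depth at most $j$, with $U_{-1}=\mathbb E_mU$. Both $U_j$ and $Z_j$ are martingales in $j$, so

$$\mathbb E_m(U^I-U)=\sum_{j\ge0}\mathbb E_m\big[U(Z_j-Z_{j-1})\big]=\sum_{j\ge0}\mathbb E_m\big[(U_j-U_{j-1})(Z_j-Z_{j-1})\big].$$

Apply the Cauchy–Schwarz inequality to each expectation, and then to the sum with weights $2^j$. This gives

$$\big\langle\|\mathbb E_m(U^I-U)\|_2^2\big\rangle\le\frac2{1+T}\sum_j2^j\big\langle\|U_j-U_{j-1}\|_2^2\big\rangle.\tag{B3}$$

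Expand $U$ in multiple Wiener integrals with symmetric kernels $\phi_r$ [24]. The measure $\mathsf S=\sum_{r\ge1}r!\,\|\phi_r\|_2^2\,\mu^{\otimes r}$ on nonempty tuples of marks does not depend on $\theta$. Its total mass is $\langle\|U-\langle U\rangle\|_2^2\rangle\le\epsilon$. Conditioning on a set of marks retains exactly the tuples lying in that set. Hence

$$\langle\|U_j-U_{j-1}\|_2^2\rangle=\mathsf S(\mathcal E_{I,j}).$$

Here $\mathcal E_{I,j}$ consists of the tuples whose uncut marks all lie in boxes of $I$, with greatest depth exactly $j$. For fixed $m$ and $\theta$, these sets are disjoint.

Fix a tuple, and let $y$ be the length of its shortest mark. Membership in $\mathcal E_{I,j}$ at level $m$ requires $y\le2^{-m}4^{-j}$. Thus $2^my\le1$ and $2^j\le(2^my)^{-1/2}$. Moreover, the shortest mark is either cut or in a box, so it lies within distance $y$ of the grid. For uniform $\theta$, this has probability at most $3\cdot2^my$. Consequently

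$$\int_0^1d\theta\sum_{m,I,j}2^j\,\mathbf 1_{\mathcal E_{I,j}}\le3\sum_{m:\,2^my\le1}(2^my)^{1/2}<11 .$$

Integrate against $\mathsf S$ and use Eq. (B3). The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

## Appendix C. Extrapolation to zero exchange

We now prove the Proposition. Fix $\theta$ as in Lemma 3. Products over cells are ordered with later times on the left.

*Definitions.*—For a cell $I$ of level $m$, let $U_I$ and $\tilde U_I$ be the propagators across $I$ at the two strengths. They depend only on the cut marks and on the marks inside $I$. Different cells are therefore independent under $\mathbb E_m$. Define

$$\hat\Delta_I=\frac{\tilde U_I-U_I}{q-1},\qquad\hat K_I=U_I-\hat\Delta_I=\frac{qU_I-\tilde U_I}{q-1}.$$

Let $g_I,\tilde g_I,\Delta_I,K_I$ be the $\mathbb E_m$-averages of $U_I,\tilde U_I,\hat\Delta_I,\hat K_I$. At level $m$, set

$$G_m=\mathbb E_mU=\prod_Ig_I,\qquad\tilde G_m=\mathbb E_m\tilde U=\prod_I\tilde g_I,\qquad\mathbf K_m=\prod_IK_I,$$

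$$X_m=\sum_I\|\Delta_I\|_2^2,\qquad Y_m=\mathbb E_m\big(\|U-V\|_2^2+\|\tilde U-V\|_2^2\big).$$

For any matrices with $g_\pm=K_\pm+\Delta_\pm$ and $\tilde g_\pm=K_\pm+q\Delta_\pm$,

$$\frac{q\,g_+g_--\tilde g_+\tilde g_-}{q-1}=K_+K_--q\,\Delta_+\Delta_- .\tag{C1}$$

Applied to the earlier and later halves $I_-$ and $I_+$ of $I$, this gives

$$L_I:=\mathbb E_{m+1}\hat K_I=K_{I_+}K_{I_-}-q\,\Delta_{I_+}\Delta_{I_-}.\tag{C2}$$

Under $\mathbb E_m$, the $L_I$ are independent with means $K_I$. Applied to a unitary and its adjoint, Eq. (C1) gives

$$\hat K_I^\dagger\hat K_I=1+q\,\hat\Delta_I^\dagger\hat\Delta_I .\tag{C3}$$

*Stopping rule.*—Suppose that $Y_m\le h^2$. Then $G_m$ and $\tilde G_m$ are within $1/2$ of $V$, so their inverses have norm at most 2. Each $g_I$ is a contraction. Hence every product of consecutive $g_I$ also has an inverse of norm at most 2, and likewise for the $\tilde g_I$. From

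$$\mathbb E_m(U^I-U)=\Big(\prod_{I'>I}g_{I'}\Big)(q-1)\Delta_I\Big(\prod_{I'<I}g_{I'}\Big)$$

we obtain $\|\Delta_I\|_2\le4h^{-1}\|\mathbb E_m(U^I-U)\|_2$. Lemma 3 then yields

$$\langle X\rangle_0\le\frac{C\eta}{1+T},\qquad X:=\sum_mX_m\mathbf 1_{Y_m\le h^2}.\tag{C4}$$

Let $m_*$ be the first level at which $Y_m>h^2$ or $X_m>1$. The sequence $Y_m$ is a nonnegative martingale. Its maximal inequality, together with Eqs. (B2) and (C4), gives

$$\Pr(m_*<\infty\mid\Omega_0)\le C\eta .\tag{C5}$$

*Norms of products.*—Let $m<m_*$. We use $1-x\le-\ln x$ for $x>0$, and $-\ln x\le2(1-x)$ on $[\frac14,1]$. These give

$$\sum_I\mathrm{tr}(1-g_I^\dagger g_I)\le-\ln\det G_m^\dagger G_m\le2\,\mathrm{tr}(1-G_m^\dagger G_m)\le2\,\mathbb E_m\|U-V\|_2^2 .$$

The same holds with tildes. Let $w_I$ be the sum of the conditional variances of $U_I$ and $\tilde U_I$ in the norm $\|\cdot\|_2$. These variances are the traces on the left, so $\sum_Iw_I\le2h^2$. Equation (C3) and Jensen's inequality give the operator bounds

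$$K_I^\dagger K_I\le\mathbb E_mL_I^\dagger L_I\le1+a_I,\qquad a_I=q\big(\|\Delta_I\|_2^2+2w_I/h^2\big),\qquad\sum_Ia_I\le10 .\tag{C6}$$

In particular, any product of distinct $K_I$ of level $m$ has norm at most $e^5$.

*One bisection.*—Put $\mathcal N_m=\prod_IL_I-\mathbf K_m$. This is a martingale difference, and

$$\mathcal N_m=\sum_I\Big(\prod_{I'>I}L_{I'}\Big)(L_I-K_I)\Big(\prod_{I'<I}K_{I'}\Big).$$

The terms are orthogonal under $\mathbb E_m$, because the term for $I$ is centered in $L_I$ and terms for later cells do not involve $L_I$. For $m<m_*$, independence and Eq. (C6) imply

$$\mathbb E_m\|\mathcal N_m\|_2^2\le e^{10}\sum_I\mathbb E_m\|L_I-K_I\|_2^2 .$$

Write $u_I=g_{I_+}g_{I_-}-g_I$, and define $\tilde u_I$ in the same way. Then $L_I-K_I=(qu_I-\tilde u_I)/(q-1)$. In the expansion of $G_{m+1}=\prod_I(g_I+u_I)$, distinct terms are orthogonal under $\mathbb E_m$. Keeping those with a single factor $u_I$, and using the bounds on inverses, we find

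$$\sum_I\mathbb E_m\|u_I\|_2^2\le16\,\mathbb E_m\|G_{m+1}-G_m\|_2^2 ,$$

and similarly with tildes. By Eq. (B2), the squared increments of the martingales $G_m$ and $\tilde G_m$ have total $\langle\cdot\rangle_0$-average at most $6\epsilon$. Thus, for every $r$,

$$\Big\langle\Big\|\sum_{m<\min(r,m_*)}\mathcal N_m\Big\|_2^2\Big\rangle_0\le C\eta .\tag{C7}$$

Next suppose that $m+1<m_*$. Then $\sum_Iq\|\Delta_{I_+}\|_2\|\Delta_{I_-}\|_2\le X_{m+1}\le1$. Replace the factors $L_I$ by $K_{I_+}K_{I_-}$ one at a time. Equation (C2), with Eq. (C6) at level $m+1$, gives

$$\Big\|\mathbf K_{m+1}-\prod_IL_I\Big\|_2\le e^6X_{m+1}.\tag{C8}$$

*Coarsest and finest levels.*—At most $T+2$ cells of level 0 meet $[0,T]$. If $m_*>0$, replacing each $K_I$ by $g_I$ gives

$$\|\mathbf K_0-V\|_2\le e^5\sqrt{(T+2)X_0}+\sqrt{Y_0}.\tag{C9}$$

In $\hat K_I$, the first-order terms of the two Dyson series cancel. With $M=\sum_eM_e$ restricted to $[0,T]$, it follows that $\|\hat K_I-1\|_2\le C'\min\{M(I)^2,M(I)\}$. Here $C'$ may depend on the $A_e$, the dimension and $h$, but not on $I$. Therefore

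$$\sum_I\|\hat K_I-1\|_2\le C'M([0,T])\min\big\{1,\max_IM(I)\big\}.$$

Since $M$ is continuous and has finite mean, the right side tends to zero in $L^1$ as $m\to\infty$. The same then holds for $\sum_I\|K_I-1\|_2$, so $\mathbf K_m\to1$ in probability.

*Completion of the proof.*—On the event $m_*=\infty$, Eqs. (C8) and (C9) give, for every $r$,

$$\|V-1\|_2\le\|\mathbf K_r-1\|_2+\sqrt{Y_0}+e^5\sqrt{(T+2)X}+e^6X+\Big\|\sum_{m<\min(r,m_*)}\mathcal N_m\Big\|_2 .$$

Suppose that $\eta$ is below a sufficiently small absolute constant. By Eq. (C5), the event $m_*=\infty$ has probability at least $3/4$ given $\Omega_0$. By Eqs. (B2), (C4) and (C7), the last four terms have total conditional mean at most $C\sqrt\eta$. They are therefore at most $4C\sqrt\eta$ in total with conditional probability at least $3/4$. Letting $r\to\infty$ gives $\|V-1\|_2\le4C\sqrt\eta$.

Whether or not $\eta$ is that small, we conclude that $\eta\ge c\min\{1,\|V-1\|_2^2\}$. Since $\epsilon=h^2\eta$, this proves the Proposition and Theorem 2. ∎

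## References

[1] D. Loss and D. P. DiVincenzo, Phys. Rev. A **57**, 120 (1998).

[2] G. Burkard, T. D. Ladd, A. Pan, J. M. Nichol, and J. R. Petta, Rev. Mod. Phys. **95**, 025003 (2023).

[3] B. Khromets and J. Baugh, *Quantum optimal control robust to $1/f^\alpha$ noises using fractional calculus: voltage-controlled exchange in semiconductor spin qubits*, arXiv:2405.12922.

[4] C. J. Trout, K. Schultz, P. Titum, L. Norris, G. Quiroz, and B. D. Clader, arXiv:2205.06741.

[5] J. A. Jones, Phys. Rev. A **67**, 012317 (2003).

[6] J.-S. Li and N. Khaneja, Phys. Rev. A **73**, 030302 (2006).

[7] Z. Wu and M. Rimbach-Russ, arXiv:2603.13039.

[8] Y. Hao and M. Bukov, arXiv:2610.24039.

[9] C. Kabytayev, T. J. Green, K. Khodjasteh, M. J. Biercuk, L. Viola, and K. R. Brown, Phys. Rev. A **90**, 012316 (2014).

[10] X. Wang, L. S. Bishop, E. Barnes, J. P. Kestner, and S. Das Sarma, arXiv:1312.4523.

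[11] T. D. Ladd and C. Jones, arXiv:1712.05849.

[12] J. P. Kestner and S. Das Sarma, arXiv:1103.1379.

[13] K. Khodjasteh, T. Erdélyi, and L. Viola, arXiv:1009.1810.

[14] R. L. Kosut, D. A. Lidar, and H. Rabitz, arXiv:2507.01215.

[15] J.-P. Kahane, Ann. Sci. Math. Québec **9**, 105 (1985).

[16] R. Rhodes and V. Vargas, Probab. Surv. **11**, 315 (2014); N. Berestycki and E. Powell, *Gaussian Free Field and Liouville Quantum Gravity*, arXiv:2404.16642, Chap. 3.

[17] P. Facchi and S. Pascazio, Phys. Rev. Lett. **89**, 080401 (2002).

[18] J. K. Pachos and A. Beige, arXiv:quant-ph/0309180.

[19] D. Jaksch *et al.*, Phys. Rev. Lett. **85**, 2208 (2000).

[20] L. Viola and E. Knill, Phys. Rev. Lett. **94**, 060502 (2005).

[21] B. Kraus and J. I. Cirac, Phys. Rev. A **63**, 062309 (2001).

[22] D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa, Quantum **6**, 737 (2022), Lemma 1.

[23] E. Bacry and J. F. Muzy, Commun. Math. Phys. **236**, 449 (2003).

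[24] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[25] F. Nazarov, S. Treil, and A. Volberg, Acta Math. **190**, 151 (2003).

[26] I. Benjamini, G. Kalai, and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999).
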